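# The general $(1+\frac1\gamma,1+\gamma)$ guarantee for bicriteria problems is tight unless NP has subexponential algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exact algorithm for a linear minimization problem yields a $(1+\frac1\gamma,1+\gamma)$-approximation for the version with a budget on a second linear cost. We show that this general guarantee cannot be improved, assuming that NP is not contained in deterministic subexponential time. Under this assumption, bicriteria bipartite vertex cover and bicriteria directed $s$-$t$ cut have $(\alpha,\beta)$-approximation algorithms exactly when $\frac1\alpha+\frac1\beta\le1$. The proof amplifies any constant gap for the expansion of linear-size sets in a bipartite graph. The resulting gap separates graphs that fall into small pieces when few vertices are deleted from graphs in which every two large sets are adjacent. Under the same assumption, it also rules out a $(2-\epsilon)$-approximation for $1|prec|\sum w_jC_j$ and a constant-factor approximation for treewidth.

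**Keywords:** bicriteria optimization, hardness of approximation, minimum cut, gap amplification.

## 1 Introduction

An instance of a bicriteria problem consists of a ground set, a family of feasible subsets, two non-negative cost functions $c$ and $d$ on the ground set, and a budget $D$. We write $f(g,E)$ for the cost of a feasible subset $E$ under a cost function $g$. It is required to be non-negative and linear in $g$, and except in Section 6 it is simply $\sum_{e\in E}g(e)$. The task is to minimize $f(c,E)$ subject to $f(d,E)\le D$. An *$(\alpha,\beta)$-approximation algorithm* runs in polynomial time and returns a feasible subset of $c$-cost at most $\alpha$ times the optimum and $d$-cost at most $\beta D$. All approximation factors below are fixed rational numbers that are at least 1.

Suppose that the single objective problem has a $\rho$-approximation algorithm. Marathe et al. [13] used it to come arbitrarily close to the factors $([1+\frac1\gamma]\rho,[1+\gamma]\rho)$ for every $\gamma>0$. Levin [11] attained these factors exactly by extending Megiddo's parametric method [14]. His theorem applies when the given algorithm handles the costs only by additions, comparisons and multiplications by constants, and it preserves strong polynomiality. Thus every pair with

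$$
\frac{\rho}{\alpha}+\frac{\rho}{\beta}\le 1 \tag{1}
$$

is attainable. Later general methods [7, 3] guarantee no fixed pair outside this region. Bazgan et al. [3] proved lower bounds for solutions that minimize a weighted sum of the costs, but these do not restrict other algorithms. We ask whether (1) is a limitation of the method or of the class of problems, and we answer under the following standard assumption, which is implied by the Exponential Time Hypothesis.

**Assumption 1** $\mathrm{NP}\not\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$.

We prove that under Assumption 1 no pair with $\frac1\alpha+\frac1\beta>1$ is attainable for minimum directed $s$-$t$ cut. This holds already for bipartite vertex cover, with $c$ and $d$ counting the chosen vertices on the two sides. So Levin's algorithm is optimal for these problems at every $\gamma$. For directed cuts with $k$ criteria the threshold is $\sum_i\frac1{\alpha_i}=1$. For every $\rho>1$ we also construct a problem for which (1) is the exact attainable region.

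These results follow from one gap theorem. Call a graph on $n$ vertices

* *$\epsilon$-shattered* if one can delete at most $\epsilon n$ vertices so that every remaining component has at most $\epsilon n$ vertices;
* *$\epsilon$-joined* if there is an edge between every two disjoint sets of at least $\epsilon n$ vertices each.

We show that under Assumption 1, for every fixed $\epsilon>0$, no polynomial-time algorithm tells these two kinds of graphs apart.

Gaps of this strength were known under conjectures. Bansal and Khot [2] obtained one from a variant of the Unique Games Conjecture with an added expansion requirement, and deduced the threshold 2 for $1|prec|\sum w_jC_j$. Manurangsi [12] used the Small Set Expansion Hypothesis to separate balanced bicliques of relative size $\frac12-\epsilon$ from those of relative size $\epsilon$. This gives the point $\alpha=\beta=2$ of our threshold under that hypothesis. Wu et al. [17] used the same hypothesis to exclude constant factors for treewidth.

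Weaker gaps were obtained by Feige [6] from a hypothesis on random 3SAT, and by Khot [9] from the randomized form of Assumption 1. Ambühl, Mastrolilli and Svensson [1] used Khot's result to exclude a PTAS for the scheduling problem. For treewidth, Bonnet [4] proved NP-hardness of a factor slightly above 1. The recent factor-two NP-hardness of vertex cover [15] concerns a single objective in non-bipartite graphs.

Our starting point is the hardness of bipartite expansion, due to Khot and Saket [10]. Applied directly, it excludes for each $\beta$ some $\alpha$ slightly larger than 1. Our contribution is a deterministic polynomial-time reduction from *any* constant gap for that problem, on sets of constant density, to the gap between shattered and joined graphs. It occupies Sections 2–4. Sections 5 and 6 derive the bicriteria thresholds, and Section 7 gives further consequences.

Two ingredients of the reduction have clear antecedents. Encoding a small set by its occurrences in a long unordered tuple is an idea from the reductions for small set expansion in [16, 12]. Tests that allow all changes in a few coordinates appear in [2, 12].

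## 2 A large gap for the expansion of small sets

Throughout, $\mu$ is the uniform probability measure on the finite set under discussion. In a bipartite graph with sides $L$ and $R$, let $\Gamma(S)$ be the set of neighbors of $S$. Fix rational numbers $p,q,\sigma\in(0,1)$ with $q+\sigma\le1$. The problem EXPANSION$(p,q,\sigma)$ is to distinguish between the following cases.

* *Yes:* some $S\subseteq L$ has $\mu(S)\ge p$ and $\mu(\Gamma(S))\le q$.
* *No:* every $S\subseteq L$ with $\mu(S)\ge(1-\sigma)p$ has $\mu(\Gamma(S))\ge q+\sigma$.

The only hardness result that we need is the following special case of the main theorem of [10].

**Theorem 2 (Khot and Saket)** *Under Assumption 1 there is a constant $p_0\in(0,1)$ for which no polynomial-time algorithm distinguishes between these cases: some $S\subseteq L$ with $\mu(S)\ge p_0$ has $\mu(\Gamma(S))\le\frac14$; or every $S\subseteq L$ with $\mu(S)\ge\frac{p_0}2$ has $\mu(\Gamma(S))\ge\frac34$.*

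Consequently, under Assumption 1, EXPANSION$(p,\frac14,\frac14)$ has no polynomial-time algorithm for rational $p\in[\frac34p_0,p_0]$.

From now on $p,q,\sigma$ are arbitrary. Replacing each vertex of $L$ by the same number of copies preserves both cases. We may therefore assume that $p|L|$ is an integer and that $|L|$ exceeds any given constant. In the Yes case we can then take $\mu(S)=p$.

We will need a set that is met by a random test with probability much smaller than the *square root* of its measure. We obtain it from a high power of $L$ in which only a few coordinates are tested.

Let $\zeta(z)=z(1-\ln z)$ for $z>0$. This function is strictly increasing on $(0,1]$, and its maximum is $\zeta(1)=1$. Choose a rational $\theta>0$ with $1-\theta\ge\max\{p,\zeta(1-\sigma)\}$, and put

$$
h=1-\theta+\theta q,\qquad h'=h+\theta\sigma\le1 .
$$

Choose $a>0$ with $(1-a)h'>h$. Let $\kappa=h/p$ and $\kappa'=(1-a)h'/p$, so that $1\le\kappa<\kappa'$.

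Given a constant $Q\ge1$, choose $\ell$ with $(\kappa'/\kappa)^\ell\ge2Q$, and let $K=2\kappa^\ell$. Then choose $r$ so large that $P=p^r$ and $b=\lceil r\kappa'/(1-\theta)\rceil$ satisfy

$$
QK^2P\le\tfrac12\qquad\text{and}\qquad b^\ell QK^2\le e^{ar}. \tag{2}
$$

This is possible because $b^\ell$ grows only polynomially with $r$. None of these constants depends on the input graph.

A *menu* is a random set $Y\subseteq L$. With probability $1-\theta$ it is $L$, and otherwise it is the neighborhood of a uniform vertex of $R$. Let $\Omega=L^r$. A random *box* $B\subseteq\Omega$ is generated from the following independent choices: uniform points $\omega,\omega'\in\Omega$, uniform indices $i_1,\dots,i_\ell\in\{1,\dots,r\}$, and menus $Y_1,\dots,Y_\ell$. Set

$$
B=\{\omega'\}\cup(W_1\times\dots\times W_r),
$$

where $W_i=Y_j$ for the first $j$ with $i_j=i$, and $W_i=\{\omega_i\}$ if there is no such $j$. A box is thus a uniform member of a list $\mathcal B$, with repetitions, that can be written down in polynomial time. For $U\subseteq\Omega$ let

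$$
H(U)=\Pr[B\cap U\ne\emptyset].
$$

Because $\omega'\in B$, we always have $H(U)\ge\mu(U)$.

**Lemma 3** *In the Yes case there is a set $S^*\subseteq\Omega$ with $\mu(S^*)=P$ and $H(S^*)\le KP$. In the No case $H(U)\ge QK\mu(U)$ for every $U\subseteq\Omega$ with $\mu(U)\le QK^2P$.*

**Proof:** A menu meets a non-empty set $S\subseteq L$ with probability $1-\theta+\theta\mu(\Gamma(S))$. In the Yes case take $S^*=S^r$. If exactly $j$ distinct indices were drawn, then $W_1\times\dots\times W_r$ meets $S^*$ with probability at most $h^jp^{r-j}\le\kappa^\ell P$. Hence $H(S^*)\le(1+\kappa^\ell)P\le KP$.

Consider the No case. Every non-empty $S\subseteq L$ satisfies

$$
\Pr[Y\cap S\ne\emptyset]\ \ge\ h'\,\zeta(\mu(S)/p). \tag{3}
$$

Indeed, if $\mu(S)\ge(1-\sigma)p$, then the left side is at least $h'$. Otherwise it is at least $1-\theta\ge\zeta(1-\sigma)\ge\zeta(\mu(S)/p)>0$, and $h'\le 1$.

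For $U\subseteq\Omega$, let $U^{i,Y}$ be the set of points that can be brought into $U$ by replacing coordinate $i$ with a member of $Y$. Suppose that $0<\mu(U)\le e^{ar}P$, and let $x$ be uniform in $U$. Let $S_i(x)\subseteq L$ be the set of values of coordinate $i$ that keep $x$ in $U$. Writing $\mathrm{Ent}$ for Shannon entropy, the chain rule gives the familiar inequality

$$
\sum_{i=1}^r\mathbb E\ln\frac1{\mu(S_i(x))}
= r\ln|L|-\sum_{i=1}^r\mathrm{Ent}\big(x_i\mid (x_j)_{j\ne i}\big)
\ge r\ln|L|-\mathrm{Ent}(x)=\ln\frac1{\mu(U)} . \tag{4}
$$

For a uniform index $i$ and a menu $Y$ we obtain

$$
\begin{aligned}
\frac{\mathbb E\,\mu(U^{i,Y})}{\mu(U)}
&=\mathbb E_{i,x}\,\frac{\Pr_Y[Y\cap S_i(x)\ne\emptyset]}{\mu(S_i(x))}\\
&\ge\frac{h'}p\Big(1+\ln p+\mathbb E_{i,x}\ln\frac1{\mu(S_i(x))}\Big)\\
&\ge\frac{h'}p\Big(1-\frac1r\ln\frac{\mu(U)}{P}\Big)\ \ge\ \kappa'.
\end{aligned}
$$

The equality is obtained by counting along the lines in direction $i$. The three inequalities follow from (3), from (4), and from $\mu(U)\le e^{ar}P$, respectively.

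To iterate this bound we must keep the sets small. We claim that, for $\mu(U)\le e^{ar}P$,

$$
\mathbb E\min\{\mu(U^{i,Y}),\,b\mu(U)\}\ \ge\ \kappa'\mu(U). \tag{5}
$$

If $\mu(U^{i,L})\ge b\mu(U)$ for some $i$, then this index and the menu $L$ are drawn with probability at least $(1-\theta)/r$. This event alone contributes $\kappa'\mu(U)$. Otherwise, since $U^{i,Y}\subseteq U^{i,L}$, the minimum always equals its first term, and (5) is the bound just proved.

Now let $\mu(U)\le QK^2P$ and $U_0=U$. For $j=1,\dots,\ell$, let $U_j$ be $U_{j-1}^{i_j,Y_j}$, cut down by a fixed rule to $b|U_{j-1}|$ points if it is larger. By (2), every $U_j$ has measure at most $e^{ar}P$. Thus (5) applies at each step, and

$$
\mathbb E\,\mu(U_\ell)\ge(\kappa')^\ell\mu(U)\ge QK\mu(U).
$$

A point $\omega\in U_\ell$ can be brought into $U$ by replacing coordinates $i_\ell,\dots,i_1$, in this order, with members of $Y_\ell,\dots,Y_1$. The resulting point lies in $W_1\times\dots\times W_r$. Therefore $H(U)\ge\mathbb E\,\mu(U_\ell)$. ■

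## 3 A correlation inequality for symmetric functions

Harris's inequality [8] says that two increasing events are non-negatively correlated. We need an approximate analogue for functions of an unordered sample. Here the role of an increasing event is played by one that is seldom destroyed by the arrival of a rare element.

Let $\varphi:\Omega^N\to\{0,1\}$ be symmetric, that is, invariant under permutations of its arguments. Fix $\tau\in(0,\frac12]$. For independent uniform $x_2,\dots,x_N$, let $u$ be the measure of $\{y\in\Omega:\varphi(y,x_2,\dots,x_N)=0\}$. Define

$$
v(\varphi)=\mathbb E[u(1-u)],\qquad w(\varphi)=\mathbb E[u\cdot\mathbf 1_{u\le\tau}].
$$

**Lemma 4** *For all symmetric $\varphi,\psi:\Omega^N\to\{0,1\}$,*

$$
\mathbb E\varphi\,\mathbb E\psi-\mathbb E[\varphi\psi]\ \le\ N\big(w(\varphi)+w(\psi)\big)+\sqrt{\frac N{2\tau}}\,\big(v(\varphi)+v(\psi)\big).
$$

**Proof:** First take two sets $U,U'\subseteq\Omega$ of measures $u,u'$. Their covariance $\mu(U\cap U')-uu'$ is unchanged when both are complemented. Hence

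$$
uu'-\mu(U\cap U')\le\min\{uu',(1-u)(1-u')\}.
$$

If $u,u'>\tau$, then the larger of the two products is at least $\tau/2$. To see this, note that $uu'\ge\tau/2$ if $u$ or $u'$ is at least $\frac12$, and that $(1-u)(1-u')\ge\frac14$ otherwise. So in every case

$$
uu'-\mu(U\cap U')\ \le\ u\mathbf 1_{u\le\tau}+u'\mathbf 1_{u'\le\tau}+\frac2\tau\,u(1-u)\,u'(1-u'). \tag{6}
$$

Reveal $x_1,\dots,x_N$ in turn. Let $X_i$ be the conditional covariance of $\mathbb E[\varphi\mid x_1,\dots,x_i]$ and $\mathbb E[\psi\mid x_1,\dots,x_i]$, given $x_1,\dots,x_{i-1}$. Martingale differences are orthogonal, so the covariance of $\varphi$ and $\psi$ is $\sum_i\mathbb EX_i$. We fix $x_1,\dots,x_{i-1}$ and bound $-X_i$ in two ways.

For the first bound, complete the variables after $x_i$ at random, independently for $\varphi$ and for $\psi$. Let $U$ and $U'$ be the sets of values of $x_i$ at which the two completed functions vanish. Then $-X_i$ is the expectation of the left side of (6). Since the completions are independent,

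$$
-X_i\le w_i+w_i'+\frac2\tau v_iv_i',
$$

where $w_i,w_i',v_i,v_i'$ are the conditional expectations of $u\mathbf 1_{u\le\tau}$, $u'\mathbf 1_{u'\le\tau}$, $u(1-u)$ and $u'(1-u')$.

For the second bound, consider the centered conditional expectations of $\varphi$ given a single one of the $N-i+1$ remaining variables. They are projections of $\varphi$ onto mutually orthogonal subspaces, and by symmetry they have equal variances. Since $\varphi$ has conditional variance at most $\frac14$, each of them has variance at most $\frac1{4(N-i+1)}$. The same holds for $\psi$, and the Cauchy–Schwarz inequality gives $-X_i\le\frac1{4(N-i+1)}$.

The minimum of two non-negative numbers is at most their geometric mean. Therefore

$$
-X_i\ \le\ w_i+w_i'+\sqrt{\frac{v_iv_i'}{2\tau(N-i+1)}}\ \le\ w_i+w_i'+\frac{v_i+v_i'}{2\sqrt{2\tau(N-i+1)}} .
$$

By symmetry, the expectations of $w_i,w_i',v_i,v_i'$ are $w(\varphi),w(\psi),v(\varphi),v(\psi)$. Summing over $i$ and using $\sum_{j=1}^Nj^{-1/2}\le2\sqrt N$ completes the proof. ■

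## 4 Shattered and joined graphs

Both graph properties become stronger as $\epsilon$ decreases, so we may assume that $1/\epsilon$ is an integer and $\epsilon\le\frac12$. Apply the construction of Section 2 with $Q=2^{18}\epsilon^{-12}$, and set

$$
M=\Big\lceil\frac1{\epsilon P}\Big\rceil,\qquad
m_0=\Big\lfloor\frac{\epsilon^3}{8KP}\Big\rfloor,\qquad
m=\frac{4m_0}{\epsilon^2},\qquad
\tau=QK^2P .
$$

By (2), we have $\tau\le\frac12$ and $KP\le\frac1{2Q}$. It follows that

$$
M\le\frac2{\epsilon P},\qquad m_0\ge\frac{\epsilon^3}{16KP},\qquad m\le\frac{\epsilon}{2KP}\le M. \tag{7}
$$

These numbers are constants, so we may also assume that $|\Omega|\ge M/\epsilon$.

The graph $G$ has vertex set $\Omega^M\times\mathcal B^m$. The *range* of a vertex $(x_1,\dots,x_M;B_1,\dots,B_m)$ is the family of all multisets $\{z_1,\dots,z_M\}$ with

$$
z_i\in B_i\cup\{x_i\}\quad(i\le m),\qquad z_i=x_i\quad(i>m).
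$$

Two distinct vertices are adjacent if their ranges have a multiset in common. The graph can be constructed in polynomial time.

In the Yes case, the elements of $S^*$ occurring in a multiset will usually be the same throughout a range, and this splits $G$. In the No case, the boxes reach any comparably small set about $Q$ times more often, and no similar invariant survives.

**Theorem 5** *For all fixed $p,q,\sigma$ and $\epsilon>0$, the construction above is a deterministic polynomial-time reduction that maps Yes instances of* EXPANSION$(p,q,\sigma)$ *to $\epsilon$-shattered graphs and No instances to $\epsilon$-joined graphs. In particular, under Assumption 1, no polynomial-time algorithm distinguishes $\epsilon$-shattered graphs from $\epsilon$-joined graphs.*

**Proof:** *The Yes case.* Take $S^*$ from Lemma 3. Delete each vertex for which $B_i\cup\{x_i\}$ meets $S^*$ for some $i\le m$. The deleted fraction is at most $m(KP+P)\le2mKP\le\epsilon$.

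Define the *trace* of a vertex to be the set $S^*\cap\{x_1,\dots,x_M\}$. If a vertex is not deleted, then every multiset in its range meets $S^*$ in exactly its trace. Hence the trace is constant on each remaining component. The empty trace has probability $(1-P)^M\le e^{-1/\epsilon}\le\epsilon$. A given non-empty trace requires a particular element of $\Omega$ to occur among the $x_i$, so it has probability at most $M/|\Omega|\le\epsilon$. Thus $G$ is $\epsilon$-shattered.

*The No case.* Suppose that $A$ and $A'$ are disjoint vertex sets, each of measure at least $\epsilon$, with no edge between them. Let $T$ be the union of the ranges of the vertices of $A$. The ranges of the vertices of $A'$ are disjoint from $T$.

For $0\le j\le m$, define the *$j$-range* of a vertex like its range, but allow replacements only in positions $1,\dots,j$. Let $\varphi_j$ be the indicator that the $j$-range is contained in $T$. Let $\psi_j$ be the indicator that it is disjoint from $T$. Both are non-increasing in $j$, and for a uniform vertex

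$$
\varphi_j\psi_j=0,\qquad \varphi_0+\psi_0=1,\qquad \mathbb E\varphi_m\ge\epsilon,\qquad \mathbb E\psi_m\ge\epsilon .
$$

By telescoping, there is an index $0\le j<m_0$ with

$$
\mathbb E[\varphi_j-\varphi_{j+1}]+\mathbb E[\psi_j-\psi_{j+1}]\le\frac1{m_0}. \tag{8}
$$

Let $I=(x_1,B_1,\dots,x_j,B_j)$. Once $I$ is fixed, $\varphi_j$ and $\psi_j$ become functions $\varphi^I$ and $\psi^I$ of $x_{j+1},\dots,x_M$. These functions are symmetric, because $T$ is a family of multisets. We will bound

$$
J=\mathbb E_I\big[\mathbb E\varphi^I\cdot\mathbb E\psi^I\big]
$$

from both sides.

The function $\varphi_m$ is symmetric in the $m$ independent pairs $(x_i,B_i)$. Among them there are $m/m_0=4/\epsilon^2$ disjoint groups of $j$ pairs. By the orthogonality argument used in Lemma 4, the variance of $\mathbb E[\varphi_m\mid I]$ is at most $\epsilon^2/16$. Chebyshev's inequality shows that, with probability at least $\frac34$,

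$$
\mathbb E\varphi^I\ge\mathbb E[\varphi_m\mid I]\ge\frac\epsilon2 .
$$

The same holds for $\psi$. Both bounds hold together with probability at least $\frac12$, so

$$
J\ge\frac{\epsilon^2}8. \tag{9}
$$

For the upper bound, fix $I$ and $x_{j+2},\dots,x_M$. Let $U\subseteq\Omega$ be the set of values of $x_{j+1}$ at which $\varphi^I$ vanishes, and let $u=\mu(U)$. We have $\varphi_j=1$ and $\varphi_{j+1}=0$ exactly when $x_{j+1}\notin U$ and $B_{j+1}$ meets $U$. These two events are independent, and hence

$$
\mathbb E[\varphi_j-\varphi_{j+1}]=\mathbb E[(1-u)H(U)].
$$

We always have $H(U)\ge u$. If $u\le\tau$, then Lemma 3 gives $H(U)\ge QKu$, and also $1-u\ge\frac12$. So $\mathbb E[\varphi_j-\varphi_{j+1}]$ is at least $\mathbb E_Iv(\varphi^I)$, and it is also at least $\frac{QK}2\mathbb E_Iw(\varphi^I)$. Adding the corresponding bounds for $\psi$ and using (8), we get

$$
\mathbb E_I\big[v(\varphi^I)+v(\psi^I)\big]\le\frac1{m_0},\qquad
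\mathbb E_I\big[w(\varphi^I)+w(\psi^I)\big]\le\frac2{QKm_0}. \tag{10}
$$

Therefore

$$
\begin{aligned}
J&\le\frac1{m_0}\left(\frac{2M}{QK}+\sqrt{\frac M{2\tau}}\right)\\
&\le\frac{16KP}{\epsilon^3}\left(\frac4{\epsilon QKP}+\frac1{KP\sqrt{\epsilon Q}}\right)\\
&=\frac{\epsilon^8}{4096}+\frac{\epsilon^{5/2}}{32}\ <\ \frac{\epsilon^2}8 .
\end{aligned}
$$

The first inequality is Lemma 4 with $N=M-j\le M$ and $\varphi^I\psi^I=0$, averaged over $I$ and combined with (10). The second uses (7) and the value of $\tau$. The equality uses the value of $Q$. This contradicts (9), so $G$ is $\epsilon$-joined.

The last statement of the theorem now follows from Theorem 2. ■

## 4.1 A form of the joined property

We will use the joined property mostly as follows. If $G$ is $\epsilon$-joined and $|A|\ge\epsilon n$, then $A$ and its neighbors together contain more than $(1-\epsilon)n$ vertices. This holds because the remaining vertices are disjoint from $A$ and have no edge to it.

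## 5 The threshold when $\rho=1$

An $s$-$t$ cut in a digraph is a set of arcs that meets every directed $s$-$t$ path. In the version with $k$ criteria we are given non-negative arc costs $c_1,\dots,c_k$ and positive budgets $C_1,\dots,C_k$, with the promise that some cut satisfies all the budgets. An *$(\alpha_1,\dots,\alpha_k)$-approximation algorithm* finds in polynomial time a cut of $c_i$-cost at most $\alpha_iC_i$ for every $i$.

Fix $k\ge2$ and factors with $\sum_i1/\alpha_i>1$. Let $\pi_i=(1/\alpha_i)/\sum_j(1/\alpha_j)$, so that $\sum_i\pi_i=1$ and $\alpha_i\pi_i<1$. Choose a rational $\epsilon>0$ such that

$$
\alpha_i(\pi_i+2\epsilon)\le1-2\epsilon\qquad(i=1,\dots,k).
$$

Given the graph $G=(V,F)$ of Theorem 5, let $n=|V|$ and $C_i=\lfloor(\pi_i+2\epsilon)n\rfloor$. Form a digraph with layers $V\times\{1\},\dots,V\times\{k\}$. It has an arc from $(x,i)$ to $(y,i+1)$ whenever $x=y$ or $xy\in F$. A *separator* is a tuple $(E_1,\dots,E_k)$ of subsets of $V$ such that $\bigcup_i(E_i\times\{i\})$ meets every directed path from the first layer to the last.

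**Lemma 6** *If $G$ is $\epsilon$-shattered, then some separator has $|E_i|\le C_i$ for all $i$. If $G$ is $\epsilon$-joined, then no separator has $|E_i|\le\alpha_iC_i$ for all $i$.*

**Proof:** In the shattered case let $Z$ be the deleted set. Distribute the components of $G-Z$ among sets $V_1,\dots,V_k$, always adding the next component to a set with $|V_i|<\pi_in$. Such a set exists as long as a component is unassigned. At the end $|V_i|\le(\pi_i+\epsilon)n$. Put $E_i=V_i\cup Z$. A path through the layers that avoids the copies of $Z$ uses copies of a single component. That component lies in some $V_i$, so the path is met in layer $i$.

In the joined case suppose that $|E_i|\le\alpha_iC_i\le(1-2\epsilon)n$ for all $i$, and remove the sets $E_i\times\{i\}$. At least $2\epsilon n$ vertices remain in each layer. If at least $\epsilon n$ vertices of layer $i$ are reachable from the first layer, then their arcs enter more than $(1-\epsilon)n$ vertices of layer $i+1$. At least $\epsilon n$ of these have not been removed. By induction the last layer is reachable, so the tuple is not a separator. ■

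**Theorem 7** *Suppose that Assumption 1 holds.*

*(a) Bicriteria bipartite vertex cover has an $(\alpha,\beta)$-approximation algorithm if and only if $\frac1\alpha+\frac1\beta\le1$. The same is true of bicriteria directed $s$-$t$ cut.*

*(b) For every fixed $k\ge2$, directed $s$-$t$ cut with $k$ criteria has an $(\alpha_1,\dots,\alpha_k)$-approximation algorithm if and only if $\sum_i\frac1{\alpha_i}\le1$.*

**Proof:** The algorithms are known. Both single objective problems are solved by a maximum flow computation, so the positive part of (a) is Theorem 3 of [11] with $\gamma=\beta-1$. For (b), a minimum cut for the cost $\sum_ic_i/(\alpha_iC_i)$ has value at most $\sum_i1/\alpha_i\le1$. Hence its $c_i$-cost is at most $\alpha_iC_i$ for every $i$.

For the lower bound on vertex cover, take $k=2$ and $(\alpha_1,\alpha_2)=(\alpha,\beta)$. The separators are exactly the vertex covers of the bipartite graph between the two layers. Let $c$ and $d$ be the indicator functions of the first and second layer, and let $D=C_2$. If $G$ is shattered, the optimum is at most $C_1$, so an $(\alpha,\beta)$-approximation algorithm returns a separator with $|E_i|\le\alpha_iC_i$ for both $i$. If $G$ is joined, no such separator exists. Checking the output would therefore distinguish the two cases, contrary to Theorem 5.

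For cuts, join a source $s$ to the first layer and join the last layer to a sink $t$. Split each vertex of layer $i$ into an arc that has cost 1 in criterion $i$ and cost 0 in the other criteria. Give every other arc cost $n$ in all criteria. Since $\alpha_iC_i<n$, cuts within the allowed bounds use only split arcs and correspond to separators. The same argument proves the remaining part of (a), and (b). ■

## 6 The threshold when $\rho>1$

The linearity assumption of [11] allows $f(g,E)$ to be a weighted sum of element costs with weights depending on $E$. Within this class, the factor $\rho$ in (1) is necessary as well.

Fix a rational $\rho>1$. An instance of the problem $\Pi_\rho$ is a bipartite graph together with two integers $b_1,b_2$. The feasible subsets are the vertex covers. Call a cover *small* if it has at most $b_i$ vertices on side $i$, for $i=1,2$. Define

$$
f(g,E)=\begin{cases}\sum_{e\in E}g(e)&\text{if $E$ is small,}\\ \rho\sum_{e\in E}g(e)&\text{otherwise.}\end{cases}
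$$

This cost is non-negative and linear in $g$. A cover minimizing $\sum_{e\in E}g(e)$ is a $\rho$-approximation for the single objective problem.

**Theorem 8** *Under Assumption 1, the bicriteria version of $\Pi_\rho$ has an $(\alpha,\beta)$-approximation algorithm if and only if $\frac\rho\alpha+\frac\rho\beta\le1$.*

**Proof:** Sufficiency is Theorem 4 of [11]. Suppose that $\frac\rho\alpha+\frac\rho\beta>1$. Let $\alpha_1=\max\{1,\alpha/\rho\}$ and $\alpha_2=\max\{1,\beta/\rho\}$, so that $1/\alpha_1+1/\alpha_2>1$. Use the vertex cover instance of Theorem 7 for these two factors, with $b_i=C_i$.

If $G$ is shattered, some small cover has costs at most $C_1$ and $C_2$. An $(\alpha,\beta)$-approximation algorithm then returns a cover that either is small, or satisfies $\rho|E_1|\le\alpha C_1$ and $\rho|E_2|\le\beta C_2$. In both cases $|E_i|\le\alpha_iC_i$ for $i=1,2$. By Lemma 6 this is impossible when $G$ is joined, and we again contradict Theorem 5. ■

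## 7 Discussion

Theorem 5 also applies to several problems for which such bounds were known under the conjectures mentioned in Section 1. The reductions below are the usual ones; for scheduling, compare [2]. Part (d) shows that the trade-off of the interdiction algorithm of Burch et al. [5] is optimal in digraphs.

**Corollary 9** *Under Assumption 1, for every fixed $\eta>0$, no polynomial-time algorithm does any of the following.*

*(a) Distinguish bipartite graphs with $n$ vertices per side that contain a biclique with at least $(\frac12-\eta)n$ vertices per side from those that contain none with at least $\eta n$ vertices per side.*

*(b) Approximate $1|prec|\sum w_jC_j$ within $2-\eta$.*

*(c) Approximate treewidth, or pathwidth, within a constant factor.*

*(d) For fixed $\alpha,\beta$ with $\frac1\alpha+\frac1\beta>1$, remove arcs of total cost at most $\beta D$ from a capacitated digraph so that the maximum $s$-$t$ flow is at most $\alpha$ times the least value attainable with removal cost $D$.*

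**Proof:** Let $G$ be the graph of Theorem 5 for a sufficiently small $\epsilon$, and let $G_2$ be its two-layer graph from Section 5.

(a) Take the bipartite complement of $G_2$. In the shattered case, the separator of Lemma 6 with $\pi_1=\pi_2=\frac12$ leaves a biclique with at least $(\frac12-2\epsilon)n$ vertices per side. In the joined case there is no biclique with at least $\epsilon n$ vertices per side.

(b) Regard the first layer of $G_2$ as jobs of length 1 and weight 0, the second layer as jobs of length 0 and weight 1, and the arcs as precedence constraints.

In the shattered case, schedule the first-layer copy of $Z$, then both copies of each component in turn, and finally the second-layer copy of $Z$. If the components have sizes $n_1,n_2,\dots$, the cost is at most

$$
2\epsilon n^2+\sum_jn_j(n_1+\dots+n_j)\le(\tfrac12+3\epsilon)n^2 .
$$

In the joined case, fewer than $\epsilon n$ second-layer jobs can finish by time $(1-\epsilon)n$. So every schedule costs at least $(1-\epsilon)^2n^2$.

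(c) A shattered graph has a path decomposition with bags of size at most $2\epsilon n$: each bag consists of $Z$ and one component. Every tree decomposition has a bag whose removal leaves components of size at most $n/2$. If that bag has at most $n/4$ vertices, the components can be grouped into two sets of at least $n/4$ vertices each. These sets have no edge between them. Hence for $\epsilon\le\frac14$ a joined graph has treewidth greater than $n/4-1$.

(d) Use the constants of Section 5 for $(\alpha_1,\alpha_2)=(\alpha,\beta)$, and let $D=C_2$. Add $s$ and $t$ to $G_2$ as before, without splitting vertices. Give the arcs out of $s$ capacity 1 and the arcs into $t$ removal cost 1. All other capacities and removal costs are $n$.

Any separator $(E_1,E_2)$ yields removal cost $|E_2|$ and remaining flow at most $|E_1|$. Conversely, suppose that the removal cost and the remaining flow are both less than $n$. Then the removed arcs and a minimum cut of the remaining network form a separator, with $|E_2|$ equal to the removal cost and $|E_1|$ equal to the flow value. Lemma 6 completes the proof. ■

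Our hardness results rest on Assumption 1 and are not NP-hardness results. The assumption enters only through Theorem 2. If EXPANSION$(p,q,\sigma)$ is NP-hard for a single choice of the three constants, then all our lower bounds hold under $\mathrm P\ne\mathrm{NP}$. The cut lower bounds also use the directions of the arcs, and we do not determine the bicriteria threshold for edge cuts in undirected graphs.
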